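\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\df}{def}

\begin{document}
\title{Bandwidth Limits of Deterministic Quantized Optimization over Ring Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much bandwidth $N$ agents on a ring need to minimize a sum of private costs on $\R^n$ with worst-case error $O(\gamma^{-t})$. Each cost has curvature between $1-\delta$ and $1+\delta$, where $0<\delta\le1/2$, and a gradient of norm at most one at the origin. Bandwidth is the average number of bits per link, coordinate and unit time. Links have no delay, and timing carries no information. For deterministic algorithms we prove that the least bandwidth is of order $(1+\ln N/\ln(1/\delta))\ln\gamma$, with absolute constants, whenever $\delta^{-n}\ge\ln N$. In the remaining low-dimensional cases our bounds differ by a factor $O(\ln\ln N)$. Thus, for fixed $\delta$ and $n\ge\log_2\ln N$, every digit of accuracy costs order $n\ln N$ bits per link, where cut-set arguments give only order $n$. In particular, no deterministic algorithm removes the logarithm of the network size from the bandwidth bound of Chen, Liang, Li and Cheng. With private randomness and root-mean-square error, bandwidth $O(\ln\ln N\cdot\ln\gamma)$ suffices.
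\end{abstract}

\section{Introduction}
When agents with private convex costs minimize their sum over digital links, each further digit of the minimizer is paid for in bits. Quantizers with shrinking ranges give exact convergence~\cite{yihong} and preserve linear rates under strong convexity~\cite{magnusson,michelusi}. Chen \textit{et al.}~\cite{chen} weakened strong convexity to metric subregularity. For their quantized distributed primal-dual (QDPD) algorithm they state that error $O(\gamma^{-t})$ is reached with a bandwidth per coordinate of
\begin{equation}
\mathcal B\le C_0\ln\gamma+C_1. \label{source}
\end{equation}
For $N$ agents in dimension $n$, the slope $C_0$ contains a factor $\log_2(2Nn)$. The converse they invoke is the rate-distortion bound, which does not grow with $N$.

Known lower bounds do not explain this factor. Tsitsiklis and Luo~\cite{tsitsiklis} showed that two agents need $\Omega(n\ln(1/\varepsilon))$ bits for accuracy $\varepsilon$. Alistarh and Korhonen~\cite{alistarh} obtained $\Omega(Nn\ln(1/\varepsilon))$ bits in total at high accuracy. For bounded condition number they matched it by a deterministic method with a coordinator. The bit bounds of~\cite{ghadiri} also concern centralized communication, while the network bounds of~\cite{scaman,tyurin} concern the running time of oracle-based methods.

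The closest earlier results concern a single sum. Yang \textit{et al.}~\cite{yang} showed that adding Gaussian sources on a line, under a fixed schedule and at small distortion, exceeds the cut-set bound by an additive term of order $\ln N$ per link and coordinate. Building on~\cite{ajtai}, Wang~\cite{wang} showed that a deterministic one-pass algorithm needs $\Omega(n\ln N)$ bits of memory for $n\le N/3$ parallel approximate counters. These results are compatible with paying for $\ln N$ once, so they do not bound the slope in~\eqref{source}.

We show that on a ring, the topology of the example in~\cite{chen}, the payment recurs. Our results concern costs with curvature in $[1-\delta,1+\delta]$, in the model of Section~\ref{formulation}.
\begin{itemize}
\item The main result, Theorem~\ref{lower}, is a lower bound for deterministic protocols with arbitrary interaction, variable-length messages and unlimited local computation. If $\delta^{-n}\ge\ln N$, the average link carries $\Omega(n(1+\ln N/\ln(1/\delta)))$ bits per digit. For fixed $\delta$ this improves the bound of~\cite{alistarh} on rings by a factor $\ln N$. The dimension may be arbitrarily large compared with $N$.
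\item A quantized gradient method matches this bound. This determines the optimal bandwidth up to an absolute constant when $\delta^{-n}\ge\ln N$, and up to $O(\ln\ln N)$ otherwise.
\item Determinism is essential. With private coins, $O(n\ln\ln N)$ bits per link and digit suffice in root mean square.
\end{itemize}

Section~\ref{formulation} fixes the model, and Section~\ref{result} gives the algorithms and the bounds. Section~\ref{example} treats averaging as an example, and Section~\ref{conclusion} lists what remains open. The Appendix contains the main part of the lower bound.

\textit{Notations:} $\B$ is the closed Euclidean unit ball of $\R^n$, and $d(x,A)$ is the distance from $x$ to $A$. For a random vector or scalar, $\rms{X}=(\E\|X\|^2)^{1/2}$. The vector $g$ has law $\mathcal N(0,I_n/n)$, so $\rms g=1$. Entropy $H$ and mutual information $I$ are in nats. The letters $c,C$ denote positive absolute constants that may change between occurrences. We use freely that a subset of $r\B$ has an $\omega$-net of at most $(1+2r/\omega)^n$ of its own points.

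\section{Problem Formulation}\label{formulation}
A connected undirected graph joins $N\ge3$ agents. Only agent $i$ knows $f_i$, and the agents seek
\begin{equation}
x^*=\arg\min_{x\in\R^n}\sum_{i=1}^Nf_i(x). \label{problem}
\end{equation}

\begin{assumption}\label{costs}
For a known $\delta\in(0,1/2]$, each $f_i$ is differentiable, the map $h_i(x)=x-\nabla f_i(x)$ is $\delta$-Lipschitz, and $\|h_i(0)\|\le1$.
\end{assumption}

Thus $x^*$ is the fixed point of $h=\frac1N\sum_ih_i$, and $\|x^*\|\le2$.

\begin{remark}
These costs are $(1-\delta)$-strongly convex and $(1+\delta)$-smooth, and $\|\nabla f_i(x^*)\|\le4$. They satisfy Assumptions 1--3 of~\cite{chen} with constants that depend only on the graph. For metric subregularity, the dual block of the KKT residual bounds the disagreement between agents. The sum of the primal block over agents then bounds the distance to $x^*$, and the primal block itself bounds the distance to the optimal multipliers. Our lower bound therefore applies to the class studied in~\cite{chen}.
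\end{remark}

The \emph{history} of an agent is the ordered list of the bits it has sent and received, each with its link and direction.

\begin{assumption}\label{model}
The agents know the graph and all parameters. A deterministic rule maps an agent's cost and history either to ``wait'' or to a bit to send on one of its links. An arbitrary scheduler repeatedly picks an agent that wants to send and delivers its bit. Agent $1$ announces an estimate of $x^*$, at a moment and with a value determined by its cost and history.
\end{assumption}

A finite list of transmissions that can arise in this way is an \emph{execution}. A protocol has \emph{load} $R$ and \emph{accuracy} $\varepsilon$ if, for all admissible costs and all schedulers, the announcement is made after at most $NR$ bits and is within $\varepsilon$ of $x^*$. On a ring, $R$ bounds the average number of bits per link.

Consider an algorithm that runs indefinitely and computes its estimate at time $t$ by a protocol of load $R(t)$. It has \emph{rate} $\gamma>1$ if this protocol has accuracy $O(\gamma^{-t})$. Its \emph{bandwidth} is
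\[
\mathcal B=\limsup_{t\to\infty}\frac{R(t)}{nt}.
\]
Let $\mathcal B^*(\gamma)$ be the infimum of the bandwidths of deterministic algorithms of rate $\gamma$.

\begin{remark}
Assumption~\ref{model} covers every fixed timetable, as well as self-delimiting messages of variable length. It excludes signalling through silence. QDPD uses $L+1$ levels and a sampling period $T$, and it fits the model once its zero level is sent explicitly. For $L\ge2$ its bandwidth on a ring is then at most $8(\log_2L)/T$, so our convention and that of~\cite{chen} agree up to a constant. Our upper bounds forward messages without delay. We do not claim them for algorithms limited to one hop per sampling period.
\end{remark}

\section{Main Result}\label{result}
Subsection~\ref{algorithms} describes a deterministic algorithm and a randomized variant, and Subsection~\ref{convergence} analyzes them. Subsection~\ref{bandwidth} gives the lower bound and the resulting relation between bandwidth and rate.

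\subsection{The Algorithms}\label{algorithms}
For $0<\omega<1$, fix an $\omega$-net of $\B$ that contains $0$ and has at most $(3/\omega)^n$ points. Let $Q_{r,\omega}(v)$ be a nearest point to $v$ in $r$ times this net. Its index takes $\lceil n\log_2(3/\omega)\rceil$ bits. If $\|v\|\le r$, its error is at most $\omega r$.

Both algorithms start from $y_0=0$ and approximate the gradient step $y_{k+1}=h(y_k)$. Fix a spanning tree rooted at agent $1$. Agent $i$ and its parent store a vector $u_i$, initially $0$, and all agents store $u_1$. A \emph{full pass} at step $k$ performs, from the leaves to the root,
\begin{equation}
u_i\leftarrow u_i+Q_{r_i,\omega}\Big(\frac{h_i(y_k)}N+\sum_{j\text{ child of }i}u_j-u_i\Big). \label{pass}
\end{equation}
Each index goes to the parent. The root's index is relayed to all agents, who set $y_{k+1}=u_1$. This is the difference coding of~\cite{tsitsiklis,magnusson,alistarh}, applied along a tree.

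\textbf{Algorithm 1 (deterministic).} On a graph of diameter $D$, use a breadth-first tree. Let $w_i$ be the fraction of agents in the subtree of $i$, and put $\rho=3\delta/2$. At every step $k$, make a full pass with $r_i=4w_i\rho^k$ and $\omega=\delta/(4(D+1))$.

\textbf{Algorithm 2 (randomized).} On a ring, use a spanning path that ends at agent $1$. Put $\rho=3/4$, let $P$ be the least power of two with $P\ge\log_2N$, and put $\vartheta=\rho^{2P}/32$.

i) If $P$ divides $k$, make a full pass with $\omega=\vartheta/N$ and all radii equal to $r^{(k)}$, where $r^{(0)}=2$ and $r^{(k)}=\|y_k-y_{k-P}\|+2\vartheta r^{(k-P)}$.

ii) Otherwise let $\nu=\nu(k)$ be the largest power of two dividing $k$. Put $r=\|y_k-y_{k-\nu}\|$, $s=49\cdot64^{2\nu}$ and $p=\min\{1,s/N\}$. A message $z$, initially $0$, travels along the path. Independently with probability $p$, agent $i$ replaces it by
\[
Q_{3r,\,1/(3s^2)}\Big(z+\frac{h_i(y_k)-h_i(y_{k-\nu})}{Np}\Big),
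\]
and otherwise forwards it. The final $z$ is relayed to all agents, who set $y_{k+1}=y_{k-\nu+1}+z$.

The nested reference points follow the idea of nested variance reduction~\cite{zhou}.

\subsection{Convergence Analysis}\label{convergence}
\begin{theorem}\label{upper}
Let Assumption~\ref{costs} hold.

i) On every connected graph, Algorithm 1 satisfies $\|y_k-x^*\|\le2(3\delta/2)^k$. Each step sends at most $Cn\ln((D+1)/\delta)$ bits on each link.

ii) On a ring, Algorithm 2 satisfies $\rms{y_k-x^*}\le2(3/4)^k$. Its first $k$ steps send at most $Cn(\ln N+k\ln\ln N)$ bits on each link.
\end{theorem}

\begin{proof}
i) We use induction on $k$ and, within a pass, from the leaves upward. An unsaturated quantizer at $j$ errs by at most $w_j\delta\rho^k/(D+1)$. The weights $w_j$ in the subtree of $i$ add up to at most $(D+1)w_i$. Hence the error accumulated in this subtree is at most $w_i\delta\rho^k$. For $k\ge1$, the argument of the quantizer in~\eqref{pass} has norm at most
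\[
w_i\delta\big(\|y_k-y_{k-1}\|+\rho^k+\rho^{k-1}\big)\le3(1+\rho)w_i\delta\rho^{k-1}\le4w_i\rho^k.
\]
For $k=0$ its norm is at most $(1+\delta)w_i$. So no quantizer saturates, and $\|y_{k+1}-x^*\|\le2\delta\rho^k+\delta\rho^k=2\rho^{k+1}$. Each link carries at most two indices per step.

ii) Put $e_k=y_{k+1}-h(y_k)$, and suppose that the error bound holds up to step $k$. Since $\delta\le1/2$, it suffices to prove $\rms{e_k}\le\rho^k/2$.

In a full pass at a step $0<j\le k$, induction along the path bounds each quantizer argument by
\[
\tfrac12\|y_j-y_{j-P}\|+\vartheta r^{(j-P)}+\vartheta r^{(j)}\le r^{(j)}.
\]
For $j=0$ the bound is $1+2\vartheta\le r^{(0)}$. Thus $\|e_j\|\le\vartheta r^{(j)}$. The recursion for the radii gives $\rms{r^{(j)}}\le8\rho^{j-P}$, so $\rms{e_j}\le\rho^{j+P}/4$.

In a sampled step $j\le k$, condition on the past. Without rounding, $z$ is an unbiased estimate of $h(y_j)-h(y_{j-\nu})$ with variance at most $r^2/s$. If at most $2Np$ agents act, no quantizer saturates and rounding adds at most $2r/s$. By Chebyshev's inequality, more agents act with probability at most $1/s$, and the error is then at most $4r$. The conditional root-mean-square error is therefore at most $7r/\sqrt s=64^{-\nu}r$. This gives
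\[
\rms{e_j-e_{j-\nu}}\le4\cdot64^{-\nu}\rho^{j-\nu}.
\]
Iterate $j\mapsto j-\nu(j)$ from $k$ until a multiple of $P$ is reached. That multiple exceeds $k-P$. The values $\nu(j)$ met on the way are distinct, and each satisfies $j>k-\nu(j)$. Since $64\rho^2=36$,
\[
\rms{e_k}\le\frac{\rho^k}4+4\rho^k\sum_{\nu\ge1}36^{-\nu}\le\frac{\rho^k}2.
\]
The first $k$ steps include at most $1+k/P$ full passes, each of $Cn\ln N$ bits per link. For each of the $\log_2P$ values of $\nu$, they include at most $k/\nu$ sampled steps, each of $Cn\nu$ bits per link.
\end{proof}

\subsection{Bandwidth Analysis}\label{bandwidth}
\begin{theorem}\label{lower}
Let Assumptions~\ref{costs} and~\ref{model} hold on a ring, with $n\ge1$ and $N\ge3$, and put
\[
\Lambda=\ln\frac1\delta+\frac{\ln\ln N}n.
\]
Every deterministic protocol of load $R$ and accuracy $\varepsilon\in(0,1)$ satisfies
\begin{equation}
R\ge c\,n\Big(1+\frac{\ln N}{\Lambda}\Big)\ln\frac1\varepsilon-Cn\ln N. \label{main}
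\end{equation}
This holds even if the costs are known to be infinitely differentiable.
\end{theorem}

For the proof, list the agents in the order $1,N,2,N-1,\ldots$ and renumber them accordingly. Every set $\{1,\ldots,e\}$ is then connected. \emph{Cut} $e$ separates this set from the other agents. Two links cross each cut, and each link crosses at most two cuts.

The \emph{transcript} $s_e$ of an execution is the ordered list of its transmissions across cut $e$. Transcripts and histories are words over eight letters. Adding an end marker gives a prefix code, so a random transcript satisfies
\begin{equation}
H(s_e)\le(\E|s_e|+1)\ln9. \label{code}
\end{equation}
A cost is \emph{consistent} with a history if, with that cost, the agent's rule prescribes every bit that it sends there. A list of transmissions is an execution exactly when each cost is consistent with its agent's history. This gives the classical crossing-sequence property~\cite{hennie}.

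\begin{lemma}\label{splice}
Suppose that executions $E$ and $E'$, possibly for different costs, have the same transcript at cut $e$. Then there is an execution in which agents $1,\ldots,e$ have their costs and histories from $E$, and the others have theirs from $E'$. Its transcripts are those of $E$ at cuts up to $e$ and those of $E'$ from cut $e$ on. The same holds for two continuations of a common execution.
\end{lemma}

\begin{proof}
The crossings of cut $e$ divide both executions into corresponding segments. In each segment, list the transmissions of $E$ among agents $1,\ldots,e$, and then those of $E'$ among the other agents. This preserves the stated histories and transcripts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We start with the cut-set bound. Give agent $N$ the cost $\frac12\|x-b\|^2$ and all others $\frac12\|x\|^2$, so that $x^*=b/N$. Draw $b$ uniformly from a $3N\varepsilon$-separated subset of $\B$ with at least $(3N\varepsilon)^{-n}$ points. For each $b$, fix an execution that ends with the announcement. By Lemma~\ref{splice}, different values of $b$ have different transcripts at every cut. Averaging~\eqref{code} over the $N-1$ cuts gives $n\ln(1/(3N\varepsilon))\le(3R+1)\ln9$. Hence
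\begin{equation}
R\ge cn\ln\frac1\varepsilon-Cn\ln N. \label{cutset}
\end{equation}
The Appendix shows that, for an absolute constant $C_3$,
\begin{equation}
\ln N\ge C_3\Lambda\quad\Longrightarrow\quad\ln\frac1\varepsilon\le C\Lambda\Big(1+\frac R{n\ln N}\Big). \label{hard}
\end{equation}
Use~\eqref{hard} when its hypothesis holds and~\eqref{cutset} otherwise.
\end{proof}

The proof of~\eqref{hard} uses all cuts together. A phase of $cn\ln N$ bits per link leaves the mean of the vectors held by one half of the ring undetermined, even if everything seen by the other half is fixed. An adversary uses this freedom to move the minimizer into a small ball on which the other half has revealed almost nothing about its costs. The halves then exchange roles. Each phase shrinks the ball by a factor of at most $e^{C\Lambda}$.

\begin{corollary}\label{law}
Under Assumptions~\ref{costs} and~\ref{model} on a ring, every $\gamma>1$ satisfies
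\[
c\Big(1+\frac{\ln N}\Lambda\Big)\ln\gamma\le\mathcal B^*(\gamma)\le C\Big(1+\frac{\ln N}{\ln(1/\delta)}\Big)\ln\gamma.
\]
The two sides agree up to an absolute constant if $\delta^{-n}\ge\ln N$, and up to a factor $C\ln\ln N$ in all cases. With private randomness and root-mean-square accuracy, bandwidth $C\ln\ln N\cdot\ln\gamma$ suffices.
\end{corollary}

\begin{proof}
For the lower bound, take $\varepsilon=O(\gamma^{-t})$ in~\eqref{main}, divide by $nt$ and let $t\to\infty$. For the upper bounds, run one step of Algorithm 1 or 2 every $\ln(1/\rho)/\ln\gamma$ units of time. For Algorithm 1, note that $\ln(1/\rho)\ge\frac25\ln(1/\delta)$. Finally, $\delta^{-n}\ge\ln N$ is equivalent to $\Lambda\le2\ln(1/\delta)$, and always $\Lambda/\ln(1/\delta)\le1+\log_2\ln N$.
\end{proof}

For fixed $\delta$ and $n\ge\log_2\ln N$, any deterministic guarantee of the form~\eqref{source} that holds for all $\gamma$ on a ring must therefore have $C_0=\Omega(\ln N)$, whatever $C_1$ is.

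\section{Example}\label{example}
Take $f_i(x)=\frac12\|x-b_i\|^2$ with $\|b_i\|\le1$. This is the limiting case $\delta=0$, and~\eqref{problem} asks for the mean of the $b_i$. Here the two logarithms add.

\begin{corollary}\label{average}
There is an absolute $\varepsilon_0>0$ with the following property. For all $n\ge1$, $N\ge3$ and $0<\varepsilon\le\varepsilon_0$, the least load of a deterministic ring protocol that finds this mean with accuracy $\varepsilon$ is $\Theta(n\ln N+n\ln(1/\varepsilon))$.
\end{corollary}

\begin{proof}
One full pass with radii $2$ and $\omega=\varepsilon/(2N)$ gives the upper bound. The proof of~\eqref{cutset} used only such costs, and it settles bounded $N$. It remains to show $R\ge cn\ln N$ for large $N$, since a weighted average of this bound and~\eqref{cutset} gives the claim.

Apply Proposition~\ref{hidden} of the Appendix, starting from the empty execution, with $K,J,U$ as in~\eqref{constants} and~\eqref{phase}. Let $m$ be the largest multiple of $K^{2J+4}$ not exceeding $N$. In a group with label $a$, one agent has $b_i=a/(2K)$ and the others have $b_i=0$.

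If $NR<U$, all the runs supplied by the proposition contain the same announcement. The polytope $A$ has diameter at least $1-15K^{-1/4}$, because $\rms{g-b}\ge1$ for every fixed $b$. So two of these runs have label means at least $1/2$ apart, and minimizers at least $1/(12K)$ apart. This is impossible for $\varepsilon<1/(24K)$. Hence $R\ge U/N\ge cn\ln N$.
\end{proof}

Thus the order $n\ln N$ found in~\cite{wang} for one pass persists, at small constant Euclidean accuracy, under arbitrary interaction and in every dimension. Table~\ref{regimes} shows how the cost per digit grows as the curvature is allowed to vary.

\begin{table}[h]
\centering
\caption{Optimal deterministic bandwidth on a ring with $N\ge8$, from Corollary~\ref{law}}
\label{regimes}
\begin{tabular}{ccc}
\hline
$\delta$ & Dimension & Order of $\mathcal B^*(\gamma)/\ln\gamma$\\
\hline
at most $1/N$ & $n\ge1$ & $1$\\
$1/\ln N$ & $n\ge1$ & $\ln N/\ln\ln N$\\
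$1/2$ & $n\ge\log_2\ln N$ & $\ln N$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{conclusion}
On a ring with $\delta^{-n}\ge\ln N$, the optimal deterministic bandwidth has order $(1+\ln N/\ln(1/\delta))\ln\gamma$. The factor $\ln N$ in~\eqref{source} is therefore unavoidable for deterministic algorithms, already at any fixed condition number above one. Our constants are absolute, but the ratio between the upper and lower constants is very large. We have not closed the $O(\ln\ln N)$ gap for $\delta^{-n}<\ln N$, and we do not prove that Algorithm 2 is optimal.

\section{Appendix}
We prove two propositions and then derive~\eqref{hard} by induction. Modify the protocol so that agent $1$ sends zeros forever after its announcement. Every execution can then be prolonged, and every execution longer than $NR$ contains a correct announcement.

Fix an integer $K\ge4$. Let $\Sigma$ be $2K$ times a $\frac12$-net of $\B$, with $|\Sigma|\le5^n$. Then $\Sigma\subset2K\B$. Its support function is at least $K$ on unit vectors, so its convex hull contains $K\B$. Elements of $\Sigma$ are called \emph{labels}.

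Fix an execution $E^\circ$ and divide the agents into $m$ consecutive groups. Suppose that, for each group, every label specifies costs for its agents that are consistent with their histories in $E^\circ$. A \emph{run} is a pair $(a,E)$, where $a\in\Sigma^m$ and $E$ is a finite continuation of $E^\circ$ for the specified costs. Its length, histories and transcripts refer to $E$ alone. Its \emph{mean} is $\frac1m\sum_qa_q$.

\begin{prop}\label{hidden}
Let $J\ge7K^2$, $p\ge K^2$ and $U\ge0$ be integers with $m=pK^{2J+4}$ and $U\le mnJ/(7K^2)$. There are a run $(a,E)$ of length $U$ and a convex polytope $A\subset2K\B$ with the following properties.

i) $\rms{d(g,A)}\le15K^{-1/4}$.

ii) Every point of $A$ is within $2K/\sqrt p$ of the mean of a run of length at least $U/K^2$ in which the first and last groups have the same costs and histories as in $(a,E)$.
\end{prop}

As in~\cite{ajtai,wang}, we track the sums that are compatible with given messages. We measure these sets by their distance from a Gaussian point, which keeps the estimates independent of $n$.

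\begin{proof}
\textbf{Step 1: A random input with $J$ scales.}
Index the groups cyclically by $\mathbb Z_m$. In this proof, $s_e$ is the transcript between groups $e$ and $e+1$, and it is empty between groups $m$ and $1$. Put $\ell_j=K^{2(J-j)+4}$ for $0\le j\le J$.

For $1\le j\le J$, divide $\mathbb Z_m$ into fixed consecutive blocks of length $K\ell_j$. Let $G_j:\mathbb Z_m\to\R^n$ be constant on these blocks. All block values, for all $j$, are independent with law $\mathcal N(0,I_n/(nJ))$. Put $\zeta=G_1+\cdots+G_J$, so that each $\zeta(q)$ has the law of $g$. Given $G=(G_1,\ldots,G_J)$, draw the labels independently, with the expectation of $a_q$ equal to the projection of $\zeta(q)$ onto $K\B$. For each $a$, fix one run $(a,E)$ of length $U$.

Draw $\tau,q\in\mathbb Z_m$ uniformly, independently of each other and of $(G,a)$. The cuts $e\equiv\tau\pmod{\ell_j}$ divide $\mathbb Z_m$ into \emph{level-$j$ arcs}. Let $S_j$ be the list of transcripts at these cuts, and let $\mathcal I_j$ be the level-$j$ arc that contains $q$.

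For an arc $\mathcal I$, consider all runs, of any length, that have the same transcripts as $(a,E)$ at both ends of $\mathcal I$. Let $A(\mathcal I)$ be the convex hull of their label averages over $\mathcal I$. It depends only on $\mathcal I$ and those two transcripts. By Lemma~\ref{splice}, runs chosen separately for different arcs can be spliced together. So for every level-$(j-1)$ arc $\mathcal I$,
\begin{equation}
\frac1{K^2}\sum_{\mathcal I'\subset\mathcal I}A(\mathcal I')\subseteq A(\mathcal I), \label{nested}
\end{equation}
where the Minkowski sum is over its level-$j$ arcs. Write $A_j=A(\mathcal I_j)$.

\textbf{Step 2: The transcripts reveal little at a typical scale.}
Put $\kappa_j=\frac{\ell_j}mH(S_j\mid\tau,G_{\le j})$. The transcript lengths add up to at most $2U$, so~\eqref{code} gives
\[
\kappa_0\le(2U/m+1)\ln9\le nJ/K^2.
\]
The level-$j$ cuts are the union of $K^2$ translates of the level-$(j-1)$ cuts, and each translate has a uniform shift. Subadditivity of entropy therefore gives $H(S_j\mid\tau,G_{<j})\le\frac m{\ell_j}\kappa_{j-1}$. Hence
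\[
I(G_j;S_j\mid\tau,G_{<j})\le\frac m{\ell_j}(\kappa_{j-1}-\kappa_j).
\]
Put $W_j=(q,\tau,G_{<j},S_j)$ and $\iota_j=I(G_j(q);W_j)$. The layer $G_j$ consists of $m/(K\ell_j)$ independent vectors, which are also independent of $(q,\tau,G_{<j})$. Mutual information is superadditive over independent variables, so $\iota_j\le K(\kappa_{j-1}-\kappa_j)$. Summing,
\begin{equation}
\frac1J\sum_{j=1}^J\iota_j\le\frac nK. \label{information}
\end{equation}

Talagrand's inequality~\cite{talagrand} states that a law with relative entropy $\iota$ from $\mathcal N(0,\sigma^2I_n)$ can be coupled to this Gaussian with mean squared distance at most $2\sigma^2\iota$. Apply it to the conditional law of $G_j(q)$ given $W_j$. We obtain a vector $Z'_j\sim\mathcal N(0,I_n/(nJ))$, independent of $W_j$, with
\begin{equation}
\rms{G_j(q)-Z'_j}^2\le\frac{2\iota_j}{nJ}. \label{coupling}
\end{equation}

\textbf{Step 3: Arc averages follow the layers.}
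Let $\bar\zeta_j$ be the average of $\zeta$ over $\mathcal I_j$, and put $r_j=\bar\zeta_j-\sum_{i\le j}G_i(q)$. Different layers contribute orthogonal terms to $r_j$.

A layer $i\le j$ contributes only if $\mathcal I_j$ meets two of its blocks. This has probability at most $\ell_j/(K\ell_i)$, and the contribution then has second moment at most $2/J$. A layer $i>j$ contributes an average of independent vectors with weights at most $K\ell_i/\ell_j$. Its second moment is at most $K\ell_i/(\ell_jJ)$. Summing the two geometric series gives
\begin{equation}
\rms{r_j}^2\le\frac3{KJ(1-K^{-2})}\le\frac4{KJ},\qquad0\le j\le J. \label{remainder}
\end{equation}

\textbf{Step 4: A potential that changes slowly.}
Put $\beta_j=\sqrt{1-j/J}$ and
\[
\Phi_j=\E\,d(\bar\zeta_j+\beta_jg,A_j)^2,
\]
with $g$ independent of everything else. Let $\pi_j(x)$ be $x$ minus its projection onto $A_j$. This map is $1$-Lipschitz, and $2\pi_j$ is the gradient of the convex function $d(\cdot,A_j)^2$.

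Fix $j\ge1$. Take a further independent $Z\sim\mathcal N(0,I_n/(nJ))$ and put
\[
X=\bar\zeta_{j-1}+Z+\beta_jg,\qquad V=\pi_j(X)-\pi_{j-1}(X).
\]
Then $\Phi_{j-1}=\E\|\pi_{j-1}(X)\|^2$. Condition on $(G,a,\tau,\mathcal I_{j-1},Z,g)$. This fixes $X$ and $A_{j-1}$, and leaves $\mathcal I_j$ uniform among the subarcs of $\mathcal I_{j-1}$. By~\eqref{nested}, the conditional mean of $X-\pi_j(X)$ lies in $A_{j-1}$. The variational inequality for the projection onto $A_{j-1}$ then gives $\E\ip{\pi_{j-1}(X)}V\ge0$. Also, the conditional mean of $\bar\zeta_j$ is $\bar\zeta_{j-1}$. Thus
\begin{equation}
\E\|\pi_j(X)\|^2\ge\Phi_{j-1}+\rms V^2,\qquad\E\ip{\pi_{j-1}(X)}{\bar\zeta_j-\bar\zeta_{j-1}}=0. \label{gain}
\end{equation}

Next put
\[
Y=\sum_{i<j}G_i(q)+Z'_j+\beta_jg,\qquad\xi=G_j(q)-Z'_j+r_j,
\]
so that $\bar\zeta_j+\beta_jg=Y+\xi$. The variable $W_j$ determines $A_j$, $A_{j-1}$ and $\sum_{i<j}G_i(q)$. Hence $(A_j,Y)$ and $(A_j,X-r_{j-1})$ have the same law. Two uses of convexity give
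\begin{align}
\Phi_j&\ge\E\,d(X-r_{j-1},A_j)^2+2\E\ip{\pi_j(Y)}\xi\nonumber\\
&\ge\E\|\pi_j(X)\|^2+2\E\ip{\pi_j(X)}{\xi-r_{j-1}}-2\rms{Y-X}\rms\xi. \label{convex}
\end{align}
Here $\xi-r_{j-1}=\bar\zeta_j-\bar\zeta_{j-1}-Z'_j$. The centered vector $Z'_j$ is independent of $(W_j,Z,g)$, and therefore of $\pi_{j-1}(X-r_{j-1})$. It follows that
\[
|\E\ip{\pi_{j-1}(X)}{Z'_j}|\le\rms{r_{j-1}}/\sqrt J.
\]
Write $\pi_j(X)=\pi_{j-1}(X)+V$ in the inner product in~\eqref{convex}. Using~\eqref{gain} and $\|V\|^2+2\ip Vb\ge-\|b\|^2$, we get
\[
\Phi_{j-1}-\Phi_j\le\rms{\xi-r_{j-1}}^2+2\rms{Y-X}\rms\xi+2\rms{r_{j-1}}/\sqrt J.
\]
Put $\omega_j=\sqrt{2\iota_j/n}+4/\sqrt K$. By~\eqref{coupling} and~\eqref{remainder}, we have $\rms\xi+\rms{r_{j-1}}\le\omega_j/\sqrt J$ and $\rms{Y-X}\le3/\sqrt J$. Consequently
\[
\Phi_{j-1}-\Phi_j\le(\omega_j^2+6\omega_j)/J.
\]
By~\eqref{information}, the mean of $\omega_j^2$ over $j$ is at most $(\sqrt2+4)^2/K\le30/K$.

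At the last level, $A_J$ contains the actual label average over $\mathcal I_J$. Projecting $\zeta$ onto $K\B$ causes a mean squared error of at most $\E\|g\|^4/(16K^2)\le3/(16K^2)$. Drawing the labels adds at most $4K^2/\ell_J$. So $\Phi_J\le5/K^2$, and
\[
\Phi_0\le\frac5{K^2}+\frac{30}K+\frac{33}{\sqrt K}\le\frac{49}{\sqrt K}.
\]

\textbf{Step 5: Choice of the run.}
Let $A'$ be the Minkowski average of $A(\mathcal I)$ over the $p$ level-$0$ arcs. Then $d(g,A')$ is at most the average of the distances $d(g,A(\mathcal I))$. Since $\bar\zeta_0=r_0$,
\[
\rms{d(g,A')}\le\sqrt{\Phi_0}+\rms{r_0}\le9K^{-1/4}.
\]
Fix $(a,\tau)$ for which this bound holds with the expectation over $g$ alone.

Freeze the $\lceil p/K^2\rceil$ level-$0$ arcs whose agents send the most bits in $E$, and also the arcs that contain the first and last groups. At most a fraction $4/K^2$ of the arcs are frozen, and their agents send at least $U/K^2$ bits. Define $A$ like $A'$, but replace $A(\mathcal I)$ on each frozen arc by its actual label average. Every point of $A'$ is within $16/K$ of $A$, which gives i).

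A point of $A$ is the expected mean of a random spliced run that keeps $(a,E)$ on the frozen arcs and chooses independently on the others. This mean has variance at most $4K^2/p$. Some outcome is therefore within $2K/\sqrt p$ of the point, which gives ii).
\end{proof}

The set $A$ may lie in a proper affine subspace chosen by the protocol. We need well-separated targets that no such set can avoid.

\begin{prop}\label{targets}
Let $\theta=16^{-10}/4$. There is an absolute $\mu_0>0$ such that, for all $n\ge1$ and $0<\mu\le\mu_0$, some finite set $\mathcal Z\subset4\B$ has the following properties. Its points are at least $\sqrt\mu$ apart. Every compact convex set $A$ with $\rms{d(g,A)}\le\theta$ is within distance $\mu$ of at least $\mu^{-n/20}$ points of $\mathcal Z$.
\end{prop}

\begin{proof}
Take $\mu_0\le\theta$ and let $A$ be such a set. With probability at least $1/2$, both $\|g\|\le2$ and $d(g,A)\le2\theta$. The density of $g$ is at most $(n/2\pi)^{n/2}$, and $\vol\B\le(2\pi e/n)^{n/2}$. Hence
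\[
\vol\big((A\cap3\B)+2\theta\B\big)\ge4^{-n}\vol\B.
\]
Take a $\theta$-net of $A\cap3\B$ with at most $(7/\theta)^n$ points. Move each of them to a nearest point of a fixed $(\mu/2)$-net of $3\B$ with at most $(13/\mu)^n$ points. Let $F$ be the convex hull of the result. Then
\[
F+(\mu/2)\B\subseteq(A+\mu\B)\cap4\B,\qquad A\cap3\B\subseteq F+2\theta\B.
\]
As $A$ varies, the logarithm of the number of possible polytopes $F$ is at most $(7/\theta)^nn\ln(13/\mu)\le(14\ln(13/\mu)/\theta)^n$.

By Steiner's formula~\cite{schneider}, $\psi(s)=\vol(F+s\B)/\vol\B$ is a polynomial in $s\ge0$ with nonnegative coefficients. So $\ln\psi$ is a convex function of $\ln s$. Since $\psi(4\theta)\ge4^{-n}$ and $\psi(1)\le4^n$, its slope for $s\le4\theta$ is at most $n/10$. Therefore $\psi(\mu/2)\ge4^{-n}\mu^{n/10}$.

Draw $\lceil\mu^{-n/5}\rceil$ independent uniform points from $4\B$. The expected number in $F+(\mu/2)\B$ is at least $M_0=(\mu^{-1/10}/16)^n$. By Chernoff's bound, fewer than $M_0/2$ fall there with probability at most $e^{-M_0/8}$. Choose $\mu_0$ so that all $\mu\le\mu_0$ satisfy
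\[
\mu^{-1/10}/16\ge\max\{16\cdot14\ln(13/\mu)/\theta,\;2\mu^{-1/20}\}.
\]
A union bound shows that, with probability at least $3/4$, every set $F+(\mu/2)\B$ contains at least $\mu^{-n/20}$ of the points. Some pair of points is closer than $\sqrt\mu$ with probability at most $2\mu^{-2n/5}(\sqrt\mu/4)^n\le1/2$. So a suitable set exists.
\end{proof}

We now prove~\eqref{hard} in four steps. The induction is a form of round elimination~\cite{miltersen}. Nested instances were used in a similar way for two-party linear programming in~\cite{assadi}.

\textbf{Step 1: Parameters and costs.}
Fix the absolute constants $K$ and $\eta$ by
\begin{equation}
K=\lceil(30/\theta)^4\rceil,\qquad\eta=\theta/(32K). \label{constants}
\end{equation}
Put $\alpha=c_2\delta$, $\mu=e^{-C_2\Lambda}$ and $\lambda=8\mu/\theta$. The small absolute constant $c_2\le1/(4+8K)$ is fixed below, independently of $C_2$. We have $\mu\le\delta^{C_2}$ and $\mu^{-n}=(\delta^{-n}\ln N)^{C_2}$. A large absolute $C_2$ therefore ensures
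\begin{equation}
\mu\le\mu_0,\qquad2\lambda\le\alpha\sqrt\mu,\qquad M:=\mu^{-n/20}\ge\frac{18\,n5^n\ln N}\eta. \label{parameters}
\end{equation}
Let $J$ be the largest integer with $K^{2J+4}\le N^{1/3}$, and put
\begin{equation}
U=\Big\lfloor\frac{NnJ}{21K^2}\Big\rfloor,\qquad U_0=\Big\lfloor\frac U{K^2}\Big\rfloor,\qquad k=\Big\lfloor\frac{NR}{U_0}\Big\rfloor+1. \label{phase}
\end{equation}
Since $\Lambda\ge\ln2$, a large $C_3$ in~\eqref{hard} makes $N$ exceed any given absolute constant. We choose it so that, in particular, $J\ge7K^2$, $U_0\ge cNn\ln N$ and $2KN^{-1/4}\le\mu$.

Take $\mathcal Z$ from Proposition~\ref{targets}, and consider the tree of words $v$ over $\mathcal Z$ of length $|v|\le k$. Define centers by $x_\emptyset=0$ and $x_{vz}=x_v+\alpha\lambda^{|v|}z$. Let $B_v$ and $B'_v$ be the balls about $x_v$ of radii $\lambda^{|v|}$ and $\lambda^{|v|}/2$. By~\eqref{parameters} and $4\alpha+\lambda\le1/2$, the balls $B_{vz}$ lie in $B'_v$ and have disjoint interiors.

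Let $\mathcal V_0=\{1,\ldots,\lfloor N/2\rfloor\}$, and let $\mathcal V_1$ contain the other agents. At depth $d$, the half $\mathcal V_{d\bmod2}$ is \emph{active} and the other half is \emph{passive}. A \emph{labeling} for agent $i$ assigns a label $a_{i,v}\in\Sigma$ to each node $v$ at which $i$ is active. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For $i\in\mathcal V_b$, the labeling defines the cost
\[
f_i(x)=\frac12\|x\|^2-\frac{\alpha N}{|\mathcal V_b|}\sum_{|v|\equiv b\ (\mathrm{mod}\ 2)}\lambda^{|v|}\ip{a_{i,v}}{x-x_v}\,\chi\Big(\frac{\|x-x_v\|^2}{\lambda^{2|v|}}\Big).
\]
The Hessian of each summand has norm at most $2K(6\|\chi'\|_\infty+4\|\chi''\|_\infty)$. It vanishes outside the interior of $B_v\setminus B'_v$, and these open sets are disjoint. As $N/|\mathcal V_b|\le3$, a small $c_2$ makes $h_i$ $\delta$-Lipschitz. Since $h_i$ vanishes outside $\B$, Assumption~\ref{costs} holds.

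Let $\bar a_v$ be the average label at $v$ over the active half. Define offsets by
\[
o_\emptyset=0,\qquad o_{vz}=(o_v+\bar a_v-z)/\lambda.
\]
For a leaf $v$, the map $h$ is constant on $B'_v$. Its value is the sum of $\alpha\lambda^{|u|}\bar a_u$ over all prefixes $u$ of $v$, including $v$, and this sum equals $x_v+\alpha\lambda^k(o_v+\bar a_v)$. If $\|o_v\|\le1$, this point lies in $B'_v$, and so
\begin{equation}
x^*=x_v+\alpha\lambda^k(o_v+\bar a_v). \label{minimizer}
\end{equation}

\textbf{Step 2: The induction hypothesis.}
The \emph{density} of a nonempty set $\mathcal X$ of labelings of a subtree is the fraction of all such labelings that it contains. Let $\df\mathcal X=\ln(1/\text{density})$. For $d=0,\ldots,k$ we construct a node $v$ of depth $d$, an execution $E_d$ of length $dU_0$, and for each agent a nonempty set $\mathcal X_i$ of labelings of the subtree at $v$. They satisfy the following conditions.
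\begin{itemize}
\item[(a)] The labels at the proper prefixes of $v$ are fixed, and $\|o_v\|\le\theta/4$.
\item[(b)] Each member of $\mathcal X_i$ has a chosen extension to the whole tree. The extension carries the fixed labels, and its cost is consistent with the history of $i$ in $E_d$.
\item[(c)] The sum of $\df\mathcal X_i$ is at most $\eta N/(6\cdot5^n)$ over the active half, and at most $2Nn\ln N$ over the passive half.
\end{itemize}
For $d=0$, take the root, the empty execution and all labelings.

Call an active agent \emph{free} if $\df\mathcal X_i\le1/(2|\Sigma|)$. By (c), at most a fraction $\eta$ of the active agents are not free. For a free agent, $\mathcal X_i$ has density at least $1-1/(2|\Sigma|)$. Its members with any prescribed label at $v$ therefore have density at least $1/(2|\Sigma|)$.

\textbf{Step 3: From $d<k$ to $d+1$.}
For a word $\sigma$ over the eight history letters and a label $a$, define a class $\mathcal X_i(\sigma,a)$. It consists of the members of $\mathcal X_i$ that have label $a$ at $v$ and whose extensions remain consistent when $\sigma$ is appended to the history in $E_d$. For passive agents, omit the condition on $a$. Call a class \emph{small} if
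\[
|\mathcal X_i(\sigma,a)|<\frac{16^{-|\sigma|}}{8|\Sigma|^2}\,|\mathcal X_i|.
\]
Since $\sum_\sigma16^{-|\sigma|}=2$, the small classes cover at most a fraction $1/(4|\Sigma|)$ of $\mathcal X_i$. Call the remaining members \emph{good}. Every agent has a good member, and a free agent has one for each label at $v$.

Select $m$ free agents, where $m=pK^{2J+4}$ is as large as possible. For large $N$ they form at least a fraction $1-2\eta$ of the active half. In particular $m\ge N/3$ and $p\ge\sqrt N\ge K^2$. Fix a good member for each unselected agent, and a good member with each label for each selected agent. Form $m$ consecutive groups with one selected agent in each. The passive half lies in the first or the last group.

Apply Proposition~\ref{hidden} with $E^\circ=E_d$ to obtain $(a,E)$ and $A$. A run with mean $y$ has $\bar a_v=wy+u$, where $w\in[1-2\eta,1]$ and $u\in4K\eta\B$ do not depend on the run. The convex set $\tilde A=o_v+wA+u$ is within Hausdorff distance $\theta/4+8K\eta=\theta/2$ of $A$. Hence $\rms{d(g,\tilde A)}\le\theta$.

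By Proposition~\ref{targets} and Proposition~\ref{hidden} ii), at least $M$ points $z\in\mathcal Z$ have a run $(a^z,E^z)$ in which
\begin{equation}
\|o_v+\bar a_v-z\|\le\mu+2K/\sqrt p\le2\mu. \label{hit}
\end{equation}
Each $E^z$ has length at least $U_0$ and gives the passive agents the same histories as $E$. Let $\hat E^z$ consist of its first $U_0$ transmissions.

For a passive agent, let $\mathcal Y_i$ be the class of its history in $E$. This class does not depend on $z$. For an active agent, let $\mathcal Y_i^z$ be the class of its history in $\hat E^z$ and its label at $v$ in that run. Each of these classes contains a good member, so none is small. In each half, the lengths of the histories just used add up to at most $2U$. Passing to these classes therefore raises the sum of $\df$ over either half by at most
\begin{equation}
2U\ln16+N\ln(8\cdot25^n)\le Nn\ln N. \label{loss}
\end{equation}

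For a set $\mathcal Y$ of labelings of the subtree at $v$, let $\mathcal Y|_z$ be the set of their restrictions to the subtree at $vz$. These subtrees are disjoint, so the density of $\mathcal Y$ is at most the product of the densities of the sets $\mathcal Y|_z$. That is,
\[
\sum_{z\in\mathcal Z}\df(\mathcal Y|_z)\le\df\mathcal Y.
\]
By (c), \eqref{loss} and~\eqref{parameters}, one of the available points $z$ satisfies
\[
\sum_{i\text{ passive}}\df(\mathcal Y_i|_z)\le\frac{3Nn\ln N}M\le\frac{\eta N}{6\cdot5^n}.
\]
For this $z$ we also have
\[
\sum_{i\text{ active}}\df(\mathcal Y_i^z|_z)\le N+Nn\ln N\le2Nn\ln N.
\]
Move to $vz$, fix the labels at $v$ as in its run, and append $\hat E^z$ to $E_d$. Take the restricted sets as the new $\mathcal X_i$. Give each new member the extension of one of its preimages in $\mathcal Y_i$ or $\mathcal Y_i^z$.

Condition (a) follows from~\eqref{hit}, since $2\mu/\lambda=\theta/4$. Condition (b) holds for active agents by the definition of $\mathcal Y_i^z$. It holds for passive agents because their histories in $\hat E^z$ are prefixes of their histories in $E$. The last two displays give (c), because the halves exchange roles.

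\textbf{Step 4: The final error.}
The execution $E_k$ is longer than $NR$, so it contains the announcement. Fix a member of $\mathcal X_1$. By (b), the announcement is then the same for all choices from the other sets $\mathcal X_i$.

The free agents other than agent $1$ form at least half of the active agents, and each can have any label at the leaf $v$. The set $\Sigma$ contains two labels at least $2K$ apart. Switching these agents from one label to the other moves $\bar a_v$ by at least $K\ge2$. By~\eqref{minimizer}, this forces $\varepsilon\ge\alpha\lambda^k$. Hence
\[
\ln\frac1\varepsilon\le\ln\frac1\alpha+k\ln\frac1\lambda\le C\Lambda(k+1)\le C\Lambda\Big(1+\frac R{n\ln N}\Big).
\]
This is~\eqref{hard}, and the proof of Theorem~\ref{lower} is complete. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{yihong} P. Yi and Y. Hong, ``Quantized subgradient algorithm and data-rate analysis for distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, 2014.
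\bibitem{magnusson} S. Magn\'usson, H. Shokri-Ghadikolaei, and N. Li, ``On maintaining linear convergence of distributed learning and optimization under limited communication,'' arXiv:1902.11163.
\bibitem{michelusi} N. Michelusi, G. Scutari, and C.-S. Lee, ``Finite-bit quantization for distributed algorithms with linear convergence,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{chen} Z. Chen, S. Liang, L. Li, and S. Cheng, ``Quantized primal-dual algorithms for network optimization with linear convergence,'' arXiv:2111.08180.
\bibitem{tsitsiklis} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, 1987.
\bibitem{alistarh} D. Alistarh and J. H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' arXiv:2403.19146.
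\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' arXiv:1702.08704.
\bibitem{tyurin} A. Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735.
\bibitem{yang} Y. Yang, P. Grover, and S. Kar, ``Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling,'' arXiv:1601.06224.
\bibitem{ajtai} M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou, ``The white-box adversarial data stream model,'' in \emph{Proc. PODS}, 2022.
\bibitem{wang} Y. Wang, ``Tight streaming lower bounds for deterministic approximate counting,'' arXiv:2406.12149.
\bibitem{zhou} D. Zhou, P. Xu, and Q. Gu, ``Stochastic nested variance reduction for nonconvex optimization,'' \emph{J. Mach. Learn. Res.}, 2020.
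\bibitem{hennie} F. C. Hennie, ``One-tape, off-line Turing machine computations,'' \emph{Information and Control}, 1965.
\bibitem{talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, 1996.
\bibitem{schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge Univ. Press, 2014.
\bibitem{miltersen} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, ``On data structures and asymmetric communication complexity,'' \emph{J. Comput. Syst. Sci.}, 1998.
\bibitem{assadi} S. Assadi, N. Karpov, and Q. Zhang, ``Distributed and streaming linear programming in low dimensions,'' arXiv:1903.05617.
\end{thebibliography}
\end{document}
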